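\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Double the Lag:\\An Elementary Proof of the Rank-1 Forecasting Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does it take to prove that pooling the phases of a periodic series helps?
Honda's rank-1 advantage theorem bounds the error of $P$ separate local linear
forecasts by $O(P\sigma^2n^{-4/5})$, and gains a factor $\|\bS\|_2^2$ by
forecasting one Level and multiplying by the known Shape $\bS$. Its proof
imports the boundary risk of local linear regression.

We prove the theorem from scratch. The key step is to square and sum the identity
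$\ell(0)=2\ell(k)-\ell(2k)$, which every line satisfies. No Gram matrix,
eigenvalue bound or passage to the limit is needed. The proof holds for every
$n\ge2$, uses two moments of the noise, and gives explicit constants and matching
lower bounds. A separate argument settles the theorem's remark on minimax risk,
which needs a qualification: when bandwidths are tuned freely, the gain at a
uniform Shape has order $P^{4/5}$ rather than $P$.
\end{abstract}

\section{Introduction}

How much smoothing theory does the rank-1 advantage rest on?
Honda~\citep[Theorem~1]{honda} considers $n$ cycles of a series of period $P$,
each a smooth Level times a fixed Shape plus noise, and compares forecasting the
phases one by one with forecasting their sum. The comparison is bookkeeping once
one knows that a local linear fit has risk $O(n^{-4/5})$ at the edge of the data.
That fact contains all the difficulty, and~\citep{honda} cites it
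from~\citep{fan,tsybakov}. We give a short direct argument for it.

\paragraph{Observation: lags $k$ and $2k$ determine the intercept.}
The textbook proof writes the regression weights through an inverse Gram matrix.
It shows that this matrix converges to a positive definite limit, deduces an
eigenvalue bound for large $n$, and then bounds both the largest weight and the
sum of the absolute weights. We replace these steps by one inequality. The
weights are the kernel times a line, and a line that is large at lag $0$ must be
large at lag $k$ or at lag $2k$. Summing over $k$ bounds the Euclidean norm of
the weights, which controls bias and variance together.

\paragraph{Negative result: the $P$-fold gain depends on the bandwidth.}
The statement in~\citep{honda} adds, with a citation but no proof, that the gap
persists for minimax risks. This is correct for the estimators analysed there,
whose bandwidths lie within fixed multiples of $n^{-1/5}$. The exponent $4/5$ is
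also optimal among all estimators. But the factor $\|\bS\|_2^2$ is in general
wrong once bandwidths may scale with $P$ and $\bS$.

\paragraph{Contributions.}
(i) A finite-sample bound on local linear weights for every non-increasing
kernel (Section~\ref{sec:double}).
(ii) A complete proof of the rank-1 advantage, with matching lower bounds
(Section~\ref{sec:main}).
(iii) The unrestricted minimax risks of both strategies, up to absolute
constants (Section~\ref{sec:minimax}, Appendix~\ref{app:minimax}).
Parts (i) and (ii) form the new proof and do not use (iii). No proof below relies
on a cited result.

\section{Doubling the Lag Bounds the Weights}
\label{sec:double}

Index $n\ge2$ observations $Y_1,\dots,Y_n$ by their lag behind the forecast time.
Given kernel values $K_1,\dots,K_n$, the \emph{local linear forecast} is
$\hat p(0)$, where $\hat p$ minimizes $\sum_kK_k(Y_k-p(k))^2$ over lines
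$p(k)=\alpha+\beta k$. All sums over lags are restricted to $\{1,\dots,n\}$.

\begin{proposition}[Mass on even lags $\Rightarrow$ small weights]
\label{prop:double}
Let $1\ge K_1\ge\dots\ge K_n\ge0$ with $K_2>0$. Then $\hat p(0)=\sum_kw_kY_k$,
where the weights $w_k$ do not depend on $Y$, vanish wherever $K_k$ does, and
satisfy
\begin{equation}
\sum_kw_k\,p(k)=p(0)\ \text{ for every line }p,
\qquad
\|w\|_2^2\le\frac{10}{K_2+K_4+K_6+\cdots}.
\label{eq:weights}
\end{equation}
\end{proposition}

\begin{proof}
Since $K_1,K_2>0$, the form $\langle x,y\rangle=\sum_kK_kx(k)y(k)$ is an inner
product on lines. Hence there is a nonzero line $\ell$ with
$\langle\ell,p\rangle=p(0)$ for every line $p$. Setting $w_k=K_k\ell(k)$ gives
the identity in~\eqref{eq:weights}. The least-squares residual $Y-\hat p$ is
orthogonal to $\ell$, so
$\hat p(0)=\langle\ell,\hat p\rangle=\langle\ell,Y\rangle=\sum_kw_kY_k$.
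As $K_k^2\le K_k$,
\[
\|w\|_2^2\le\langle\ell,\ell\rangle=\ell(0).
\]
Now $\ell(0)=2\ell(k)-\ell(2k)$, so Cauchy--Schwarz and $K_{2k}\le K_k$ give
\[
K_{2k}\,\ell(0)^2\le5\bigl(K_k\,\ell(k)^2+K_{2k}\,\ell(2k)^2\bigr).
\]
Summing over $k\le n/2$ yields
$(K_2+K_4+\cdots)\,\ell(0)^2\le10\langle\ell,\ell\rangle=10\,\ell(0)$.
Divide by $\ell(0)>0$.
\end{proof}

\section{Why Pooling the Phases Helps}

We keep the setting of the proof in~\citep{honda}, writing $n$ for its $n_c$.
The class $\Hol(H)$ is the H\"older(2) ball of functions on $[0,1]$ whose
derivative is $H$-Lipschitz. A Shape $\bS\in\Delta^{P-1}$ has non-negative
entries that sum to $1$. The data are
\begin{equation}
M_{j,i}=L(i/n)\,S_j+\varepsilon_{j,i},
\qquad 0\le j<P,\quad 0\le i<n,
\label{eq:model}
\end{equation}
and a forecast $\hat{\mathbf y}$ of the next cycle has
$\MSE=\E\|\hat{\mathbf y}-L(1)\bS\|_2^2$. Cycle $i$ has lag $k=n-i$.
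Regressions use the Epanechnikov kernel, which at bandwidth $h$ is, up to an
irrelevant constant factor,
\[
K_k=(1-k^2/m^2)_+,\qquad m=nh.
\]
The fit is well defined exactly when $m>2$, and we assume this throughout.

\subsection{One Scalar Bound Covers Both Strategies}
\label{sec:main}

\begin{theorem}[Rank-1 advantage, with two-sided bounds]
\label{thm:main}
In~\eqref{eq:model}, let $n\ge2$, $L\in\Hol(H)$ and $\bS\in\Delta^{P-1}$. Let the
$\varepsilon_{j,i}$ be uncorrelated, with mean zero and common variance
$v\le\sigma^2$, where $\sigma>0$. Consider two forecasts:

\textbf{(A, baseline)} the local linear forecast of each row of $M$;

\textbf{(B, rank-1)} the local linear forecast of the column sums of $M$, times
$\bS$.

\noindent
Fix $0<a\le1\le b$, and let each regression use its own non-random bandwidth in
$[an^{-1/5},bn^{-1/5}]$. Then, with
$C=\frac{108}{a}\bigl(1+\frac{b^5H^2}{4\sigma^2}\bigr)$,
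\begin{align}
\frac{Pv}{b\,n^{4/5}}
&\le\MSE^{(A)}\le C\,\frac{P\sigma^2}{n^{4/5}},
\label{eq:A}\\
\frac{P\|\bS\|_2^2\,v}{b\,n^{4/5}}
&\le\MSE^{(B)}\le C\,\frac{P\|\bS\|_2^2\,\sigma^2}{n^{4/5}}.
\label{eq:B}
\end{align}
The factor $\|\bS\|_2^2$ lies in $[1/P,1]$ and equals $1/P$ at the uniform Shape.
\end{theorem}

\begin{proof}
\emph{Weights.} Put $\bar m=\min(m,n+1)$. If $m\ge3$, there are
$\lfloor\bar m/3\rfloor\ge\bar m/6$ even lags up to $2\bar m/3\le n$, and each has
kernel value at least $5/9$. Proposition~\ref{prop:double} gives
$\|w\|_2^2\le108/\bar m$. This also holds if $m<3$, since then
$w=(2,-1,0,\dots)$. Conversely, the weights sum to $1$ and at most $m$ of them
are nonzero, so $\|w\|_2^2\ge1/m$.

\emph{One series.} Let $Y_k=f(1-k/n)+\eta_k$, with $f\in\Hol(H)$ and centered,
uncorrelated noise of variance $\tau^2$. Write $f(1-k/n)=f(1)-f'(1)k/n+r_k$, so
that $|r_k|\le Hk^2/(2n^2)$. The weights reproduce lines, hence
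\[
\E\bigl(\hat p(0)-f(1)\bigr)^2=\tau^2\|w\|_2^2+\Bigl(\sum_{k<m}w_kr_k\Bigr)^2.
\]
By Cauchy--Schwarz the last term is at most $\|w\|_2^2\,H^2m^5/(4n^4)$. Therefore
\begin{equation}
\frac{\tau^2}{m}\le\E\bigl(\hat p(0)-f(1)\bigr)^2
\le\frac{108}{\bar m}\Bigl(\tau^2+\frac{H^2m^5}{4n^4}\Bigr).
\label{eq:scalar}
\end{equation}

\emph{Both strategies.} The bandwidth condition gives
$an^{4/5}\le\bar m\le m\le bn^{4/5}$. Row $j$ is a series with
$f=S_jL\in\Hol(H)$ and $\tau^2=v$. Adding~\eqref{eq:scalar} over the $P$ rows
gives~\eqref{eq:A}. The column sums are a series with $f=L$ and $\tau^2=Pv$, and
multiplying by $\bS$ multiplies the squared error by $\|\bS\|_2^2$. As $P\ge1$,
this gives~\eqref{eq:B}. Finally, $1=(\sum_jS_j)^2\le P\|\bS\|_2^2$ and
$\|\bS\|_2^2\le\sum_jS_j=1$.
\end{proof}

\paragraph{Scope.}
I.i.d.\ sub-Gaussian$(\sigma^2)$ noise has mean zero and variance at most
$\sigma^2$. The upper bounds are therefore those of~\citep[Theorem~1]{honda},
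with $C_A=C_B=C$ independent of $n$, $P$, $L$ and $\bS$. For $v>0$, the lower
bounds show that the ratio of the actual risks is within a factor $bC\sigma^2/v$
of $\|\bS\|_2^2$. This remains true after each risk is maximized over $L$ and
minimized over the permitted bandwidths, which proves the minimax remark for this
class of estimators.

The dependence of the constant on $H/\sigma$, implicit in~\citep{honda}, cannot
be removed. For $P=1$, $n=2$ and $L(u)=Hu^2/2$, the squared bias is $H^2/16$
however small $\sigma$ is. The extension to an estimated Shape is a separate
theorem of~\citep{honda} and is not treated here.

\subsection{Free Bandwidths Reduce the Gain from $P$ to $P^{4/5}$}
\label{sec:minimax}

Row $j$ has curvature at most $HS_j$, so a row with a small share can afford a
wider window. To measure the effect, let $R_A$ be the minimax MSE over
$L\in\Hol(H)$ among all forecasts whose $j$th entry is a function of row $j$.
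Let $R_B$ be the minimax MSE among all forecasts $T\cdot\bS$ with $T$ a function
of the column sums. Both kinds of forecast may use $\bS$, $H$ and $\sigma$.

\begin{theorem}[Unrestricted minimax risks]
\label{thm:minimax}
Let the noise be i.i.d.\ $N(0,\sigma^2)$, let $H,\sigma>0$, and put
$\rho=H^{2/5}\sigma^{8/5}n^{-4/5}$. For every $\bS\in\Delta^{P-1}$ and all
$n\ge n_0(\bS,H,\sigma)$, both ratios
\[
\frac{R_A}{\rho\sum_jS_j^{2/5}}
\qquad\text{and}\qquad
\frac{R_B}{\rho\,P^{4/5}\|\bS\|_2^2}
\]
lie in $[1/700,\,135]$. Local linear forecasts achieve the upper bounds.
\end{theorem}

\begin{proof}[Proof sketch]
For the upper bounds, balance the two terms of~\eqref{eq:scalar} in each series.
For the lower bounds, switch the curvature of $L$ on or off independently at each
dyadic distance from $u=1$. Every series then has a switch that it cannot reliably
detect. Appendix~\ref{app:minimax} gives the complete argument.
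\end{proof}

Thus no phase-independent forecast improves on the rate $n^{-4/5}$. At the
uniform Shape, however, $R_A\asymp\rho P^{3/5}$ and $R_B\asymp\rho P^{-1/5}$, so
$R_B/R_A\asymp P^{-4/5}$ while $\|\bS\|_2^2=P^{-1}$. If the minimax remark
of~\citep{honda} is read as asserting a $P$-fold gap between freely tuned
strategies, it is false, and Theorem~\ref{thm:minimax} is its correction.

\section{Related Work}

The model, the two upper bounds and their reduction to a scalar regression are
Honda's~\citep{honda}. Niu et al.~\citep{niu} prove a related benefit of pooling
phases in an additive model with a random-walk level.

The scalar rate is classical, and three lines of work reach it. Fan and
Gijbels~\citep{fan} expand kernel moments asymptotically, and
Tsybakov~\citep[Section~1.6]{tsybakov} gives the eigenvalue argument recalled in
the introduction. For unweighted fits on a grid,
Chatterjee~\citep[Appendix~C]{chatterjee} bounds the diagonal of the projection
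matrix using discrete orthogonal polynomials; see also~\citep{cgm}. Closest to
our argument is the analysis of moving least squares by Levin~\citep{levin} and
Wendland~\citep{wendland}, simplified by Lipman~\citep{lipman}. There the weights
are characterized by a constrained minimization and compared with separately
constructed weights that reproduce polynomials. Proposition~\ref{prop:double}
can be viewed as that comparison with the two-point rules $(2,-1)$, carried out
in a single inequality so that neither the minimization nor the construction is
needed. All these works cover higher degrees; our saving comes from using lines
on a grid.

The individual ingredients are old. The line $\ell$ is the reproducing kernel at
$0$, and $1/\ell(0)$ is the Christoffel function~\citep{nevai}, which Bertin and
Klutchnikoff~\citep{bertin} use to control variance in density estimation. The
rule $2\ell(k)-\ell(2k)$ is Richardson extrapolation, a principle that
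Rice~\citep{rice} applied to modify kernel estimators at a boundary. Here it
serves to bound the weights of the unmodified estimator, and we know of no earlier
statement of the inequality in~\eqref{eq:weights}. Appendix~\ref{app:minimax}
combines a two-point inequality in the style of Brown and Low~\citep{brownlow}
with independent switches as in Assouad's method~\citep[Chapter~2]{tsybakov}.

\section{Conclusion}

Comparing lag $k$ with lag $2k$ bounds the norm of the local linear weights, and
that norm gives the risks of both strategies from above and below. At bandwidths
of order $n^{-1/5}$, pooling multiplies the risk by $\|\bS\|_2^2$ up to constants,
for every $n\ge2$. With free tuning and many cycles, the factor for Gaussian
minimax risks is $P^{4/5}\|\bS\|_2^2/\sum_jS_j^{2/5}$.

\begin{thebibliography}{99}

\bibitem{bertin}
K.~Bertin and N.~Klutchnikoff.
A minimax theory for pointwise density estimation on geometrically complex
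domains. arXiv:2611.38359, 2026.

\bibitem{brownlow}
L.~D. Brown and M.~G. Low.
A constrained risk inequality with applications to nonparametric functional
estimation. \emph{Annals of Statistics}, 24:2524--2535, 1996.

\bibitem{chatterjee}
S.~Chatterjee.
Minmax trend filtering: generalizations of total variation denoising via a local
minmax/maxmin formula. arXiv:2410.03041.

\bibitem{cgm}
S.~Chatterjee, S.~Goswami, and S.~S. Mukherjee.
A new approach to locally adaptive polynomial regression. arXiv:2412.19802.

\bibitem{fan}
J.~Fan and I.~Gijbels.
\emph{Local Polynomial Modelling and Its Applications}. Chapman \& Hall, 1996.

\bibitem{honda}
T.~Honda.
Don't learn the shape: forecasting periodic time series by rank-1 decomposition.
arXiv:2605.07222, 2026.

\bibitem{levin}
D.~Levin.
The approximation power of moving least-squares.
\emph{Mathematics of Computation}, 67:1517--1531, 1998.

\bibitem{lipman}
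Y.~Lipman.
Stable moving least-squares. \emph{Journal of Approximation Theory}, 161, 2009.

\bibitem{nevai}
P.~Nevai.
G\'eza Freud, orthogonal polynomials and Christoffel functions. A case study.
\emph{Journal of Approximation Theory}, 48:3--167, 1986.

\bibitem{niu}
Y.~Niu, J.~Deng, J.~Guo, H.~Wang, X.~Zhu, and Y.~Tong.
PhaseFormer+: a unified phase-aligned view of periodicity and trend for efficient
time-series forecasting. arXiv:2612.21699, 2026.

\bibitem{rice}
J.~Rice.
Boundary modification for kernel regression.
\emph{Communications in Statistics: Theory and Methods}, 13:893--900, 1984.

\bibitem{tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{wendland}
H.~Wendland.
Local polynomial reproduction and moving least squares approximation.
\emph{IMA Journal of Numerical Analysis}, 21:285--300, 2001.

\end{thebibliography}

\appendix

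\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

\paragraph{Step 1: Rescaling.}
A row with $S_j=0$ is forecast exactly by $0$. Any other row, divided by $S_j$,
observes $L$ in Gaussian noise of standard deviation $\tau=\sigma/S_j$. The column
sums do so with $\tau=\sqrt P\,\sigma$. For each of these values of $\tau$, set
\[
h_\tau=\Bigl(\frac{\tau^2}{nH^2}\Bigr)^{1/5},
\qquad
\rho_\tau=H^2h_\tau^4=\frac{\tau^2}{nh_\tau}=H^{2/5}\tau^{8/5}n^{-4/5}.
\]
Choose $n_0$ so that all the $h_\tau$ lie in $[3/n,1]$ when $n\ge n_0$. The two
denominators in the theorem equal
\begin{equation}
\sum_{j:\,S_j>0}S_j^2\,\rho_{\sigma/S_j}
\qquad\text{and}\qquad
\|\bS\|_2^2\,\rho_{\sqrt P\sigma}.
\label{eq:denominators}
\end{equation}

\paragraph{Step 2: Upper bounds.}
Inequality~\eqref{eq:scalar} was proved for every $m>2$. At $m=nh_\tau$ its right
side is $108\cdot\frac54\,\tau^2/m=135\rho_\tau$. By~\eqref{eq:denominators}, this
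proves both upper bounds.

\paragraph{Step 3: One prior for all series.}
The rows share one Level, so we need a single prior that is hard for all of them.
For $d\in\{1,\frac12,\frac14,\dots\}$ with $d\ge1/n$, let
\[
g_d(u)=H\int_{d/2}^{d}(u-1+t)_+\,dt.
\]
This function vanishes for $u\le1-d$ and increases to $g_d(1)=3Hd^2/8$. Its
derivative is continuous and piecewise linear, with slope $H$ on $(1-d,1-d/2)$
and slope $0$ elsewhere. These intervals are disjoint for distinct $d$. Hence
$L=\sum_d\omega_dg_d$ belongs to $\Hol(H)$ for all choices
$\omega_d\in\{0,1\}$. Let the $\omega_d$ be independent fair bits.

\paragraph{Step 4: Lower bounds.}
Let $T$ be any estimate of $L(1)$ computed from a series with noise level $\tau$.
Pick $d$ with $h_\tau/2<d\le h_\tau$, and fix every bit except $\omega_d$. For
$\omega_d=s\in\{0,1\}$, write $\E_s$ for the expectation, $\theta_s$ for $L(1)$,
and $Q_s=\E_s(T-\theta_s)^2$. We may assume that $Q_0$ and $Q_1$ are finite. The
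likelihood ratio $\Lambda$ of the Gaussian law for $s=1$ to that for $s=0$
satisfies
\[
\E_0\Lambda^2
=\exp\Bigl(\tau^{-2}\sum_kg_d(1-k/n)^2\Bigr)
\le\exp\bigl(\tau^{-2}\,nd\,g_d(1)^2\bigr)
\le e^{9/64}<2.
\]
By Cauchy--Schwarz,
\[
g_d(1)=\theta_1-\theta_0
=\E_1(\theta_1-T)+\E_0\bigl[\Lambda\,(T-\theta_0)\bigr]
\le\sqrt{Q_1}+\sqrt{2Q_0}
\le\sqrt{3(Q_0+Q_1)}.
\]
Since $d>h_\tau/2$,
\[
\frac{Q_0+Q_1}{2}\ge\frac{g_d(1)^2}{6}
\ge\frac{9H^2h_\tau^4}{6\cdot64\cdot16}\ge\frac{\rho_\tau}{700}.
\]
Averaging over the other bits shows that the risk of $T$, averaged over the prior,
is at least $\rho_\tau/700$. The prior does not depend on $\tau$, so these bounds
may be added over the rows with weights $S_j^2$. For the column sums, multiply the
bound by $\|\bS\|_2^2$. A supremum over $L$ is at least the prior average, so
\eqref{eq:denominators} gives both lower bounds. \qed

\end{document}
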